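# A sharp stepsize range for the inertial projective splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Machado's convergence theorem for inertial, relaxed and inexact projective splitting requires both proximal stepsizes to remain in a fixed compact subinterval of $(0,\infty)$. We determine how fast this interval may widen. Let $L_k\ge1$ be nondecreasing. Suppose that the inertial and relaxation parameters obey the usual mutual bound, and that the coupling parameter obeys a scale-invariant form of the usual condition. We prove that the primal-dual iterates converge weakly to a solution, for all solvable problems and all stepsizes in $[1/L_k,L_k]$, if and only if $L_k=O(\log k)$. In finite dimensions the exact condition is $\sum_kL_k^{-2}=\infty$. Our counterexamples use exact resolvents and no inertia. Sufficiency follows from a more general criterion and comes with complexity bounds for the best and the last iterate.

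**Keywords.** projective splitting; inertial algorithms; vanishing and unbounded stepsizes; weak convergence; complexity.

**AMS Classification:** 47H05, 47J25, 90C25.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, let $A:\mathcal Y\rightrightarrows\mathcal Y$ and $B:\mathcal X\rightrightarrows\mathcal X$ be maximal monotone, and let $G:\mathcal X\to\mathcal Y$ be bounded and linear. We study the *monotone inclusion*

$$0\in G^*A(Gz)+B(z).\tag{1}$$

The *projective splitting* methods of Eckstein and Svaiter [7] solve (1) by taking a proximal step on $B$ with stepsize $\lambda_k$ and one on $A$ with stepsize $\mu_k$. The two steps define a halfspace containing all primal-dual solutions, and the iterate is projected onto it. Inertia was added in [1]. Machado [12] combined inertia, relaxation, relative errors with $\varepsilon$-enlargements, and sequential processing of the operators. The main convergence theorem there, [12, Theorem 5], gives weak convergence under the assumption

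$$0<\underline\lambda\le\lambda_k,\mu_k\le\overline\lambda<\infty\qquad\text{for all }k.\tag{2}$$

Freedom in the stepsizes is a principal attraction of these methods, yet (2) is a standing hypothesis of their theory. It appears in [7], in the asynchronous method of [6], and in the recent inexact method of [13]. The warped resolvent framework of [14] uses uniform strong monotonicity and Lipschitz constants for the same purpose. Johnstone and Eckstein [10] allow backtracking stepsizes that are not bounded below, but only for continuous operators in finite dimensions. For a single operator, by contrast, Brézis and Lions [4] showed that the exact proximal point method needs only $\sum_k\lambda_k^2=\infty$.

In this work we relax (2) without changing the algorithm. Assume that (1) is solvable and that the other parameters satisfy (B1) and (B2) of Section 3; both follow from the hypotheses of [12, Theorem 5]. For a nondecreasing sequence $L_k\ge1$, consider the condition

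$$1/L_k\le\lambda_k,\mu_k\le L_k\qquad\text{for all }k.\tag{3}$$

We prove that (3) guarantees weak convergence of the primal-dual iterates to a solution **if and only if $L_k=O(\log k)$**. In finite dimensions it does so if and only if $\sum_kL_k^{-2}=\infty$. In particular, the divergent series that suffices for one operator does not suffice for two, even for the exact method of [7] with $G=I$. To our knowledge, neither threshold was known.

The positive result is a case of a criterion for individual stepsize sequences (Theorem 1). For example, when $\lambda_k\mu_k=1$ and $\lambda_k$ is bounded above, the exact condition in any Hilbert space is $\sum_k\lambda_k^2=\infty$. For arbitrary individual sequences we claim only sufficiency. We obtain convergence of the subproblem solutions, which is also asserted in [12], under the slightly stronger condition $L_k=o(\log k/\log\log k)$.

Section 2 collects preliminaries. Section 3 recalls the algorithm and proves the convergence and complexity results. Section 4 constructs the counterexamples.

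## 2 Mathematical preliminaries

### 2.1 Notation and basic results

We use standard facts on monotone operators from [3]. For a maximal monotone operator $T$ and $\varepsilon\ge0$, the relation $v\in T^\varepsilon(u)$ means that $\langle u-u',v-v'\rangle\ge-\varepsilon$ for all $(u',v')\in\operatorname{Gr}(T)$. The first lemma is the Brøndsted–Rockafellar property of this enlargement; see [5].

**Lemma 1.** *If $0\ne v\in T^\varepsilon(u)$, $\ell>0$ and $\varepsilon\le\ell\|v\|$, then some $(u',v')\in\operatorname{Gr}(T)$ satisfies $\|u'-u\|\le\ell$ and $\|v'\|\le2\|v\|$.*

*Proof.* Put $h=\ell/\|v\|$, and choose $(u',v')\in\operatorname{Gr}(T)$ with $u'+hv'=u+hv$. Then $h\|v-v'\|^2\le\varepsilon$. Hence $\|v-v'\|\le\|v\|$ and $\|u-u'\|\le\ell$. □

Fix $\sigma\in[0,1)$. We call $(s,w,\varepsilon)$, with $\varepsilon\ge0$, *admissible for the stepsize $\lambda$* if

$$\|\lambda w-s\|^2+2\lambda\varepsilon\le\sigma^2\big(\|\lambda w\|^2+\|s\|^2\big).$$

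This is the error criterion of Solodov and Svaiter [15], and the next lemma is a form of [15, Lemma 2]. Let $\varsigma=(1-\sigma^2)/\big(1+\sqrt{1-(1-\sigma^2)^2}\big)$.

**Lemma 2.** *An admissible triplet satisfies $\langle s,w\rangle-\varepsilon\ge\varsigma\|s\|^2/\lambda$, $\ \lambda\|w\|\le\|s\|/\varsigma$ and $\varepsilon\le\|s\|^2/(\varsigma\lambda)$.*

*Proof.* Admissibility is equivalent to $\langle s,w\rangle-\varepsilon\ge\frac{1-\sigma^2}{2\lambda}(\|s\|^2+\lambda^2\|w\|^2)$. The roots of $(1-\sigma^2)(1+x^2)=2x$ are $\varsigma$ and $1/\varsigma$. The Cauchy–Schwarz inequality therefore gives $\varsigma\|s\|\le\lambda\|w\|\le\|s\|/\varsigma$, and the three claims follow. □

### 2.2 The extended solution set

On $\mathcal E=\mathcal X\times\mathcal Y$ define

$$T(z,w)=(Bz+G^*w)\times(A^{-1}w-Gz),\qquad S_e=T^{-1}(0),\qquad r(p)=\|p-(I+T)^{-1}p\|.$$

The operator $T$ is maximal monotone, and $z$ solves (1) exactly when $(z,w)\in S_e$ for some $w$. The residual $r$ is $1$-Lipschitz, and $r(u)\le\|v\|$ whenever $v\in T(u)$. If $p^k\rightharpoonup p$ and $r(p^k)\to0$, then $p\in S_e$, because $\operatorname{Gr}(T)$ is sequentially closed in the weak-strong topology.

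## 3 The inertial projective splitting algorithm with general stepsizes

The following is [12, Algorithm 2] in our notation.

**Algorithm 1.** Choose $p^{-1}=p^0=(z^0,w^0)\in\mathcal E$. For $k=0,1,\dots$

1. Set $\bar p^k=(\bar z^k,\bar w^k)=p^k+\eta_k(p^k-p^{k-1})$.
2. Choose $\lambda_k>0$ and find $b^k\in B^{\varepsilon_k^x}(x^k)$ such that $(\bar z^k-x^k,\ b^k+G^*\bar w^k,\ \varepsilon^x_k)$ is admissible for $\lambda_k$.
3. Choose $\mu_k>0$ and $\alpha_k\in\mathbb R$, and find $a^k\in A^{\varepsilon_k^y}(y^k)$ such that $\big(G\bar z^k-y^k,\ a^k-\bar w^k+\frac{\alpha_k}{\mu_k}G(\bar z^k-x^k),\ \varepsilon_k^y\big)$ is admissible for $\mu_k$.
4. Set
$$u^k=(x^k,a^k),\quad v^k=(b^k+G^*a^k,\ y^k-Gx^k),\quad\varepsilon_k=\varepsilon_k^x+\varepsilon_k^y,\quad\varphi_k(p)=\langle p-u^k,v^k\rangle-\varepsilon_k.$$
Stop if $v^k=0$.
5. Set $t_k=\beta_k\varphi_k(\bar p^k)/\|v^k\|^2$ and $p^{k+1}=(z^{k+1},w^{k+1})=\bar p^k-t_kv^k$.

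Adding the two enlargement inequalities gives $v^k\in T^{\varepsilon_k}(u^k)$. In particular, $\varphi_k\le0$ on $S_e$. Throughout this section we assume:

- **(A1)** $S_e\ne\emptyset$;
- **(B1)** $0\le\eta_k\le\eta<1$ and $0<\underline\beta\le\beta_k\le\overline\beta<\dfrac{2(1-\eta)^2}{1-\eta+2\eta^2}$;
- **(B2)** $|\alpha_k|\,\|G\|\le2\chi\varsigma\sqrt{\mu_k/\lambda_k}$ for some fixed $\chi\in[0,1)$.

**Remark 1.** The upper bound in (B1) decreases strictly with $\eta$, so (B1) follows from conditions (42)–(43) of [12]. Assumption (A3) of [12] requires $\varsigma^2\mu_k/\lambda_k-(\alpha_k\|G\|/2)^2\ge\nu>0$. Together with (2), it implies (B2) with $\chi^2=1-\nu\underline\lambda/\overline\lambda$. For the parallel method, $\alpha_k\equiv0$, condition (B2) is automatic.

We measure the stepsizes by

$$\theta_k=\min\Big\{\lambda_k,\frac1{\lambda_k},\mu_k,\frac1{\mu_k}\Big\},\qquad\Theta_k=\sum_{j<k}\theta_j^2,\qquad\kappa_k=\max\Big\{\lambda_k,\frac1{\mu_k},\sqrt{\lambda_k\mu_k},\frac1{\sqrt{\lambda_k\mu_k}}\Big\},$$

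and put $\bar\kappa_k=\max_{j<k}\kappa_j$. Note that $1\le\kappa_k\le1/\theta_k$. We also write

$$d^k=p^k-p^{k-1},\qquad g^k=t_kv^k,\qquad\delta_k=\|d^k\|^2+\|g^k\|^2,\qquad d_0=d(p^0,S_e),$$

$$R_k=\|\bar p^k-u^k\|+\|v^k\|+\sqrt{\varepsilon_k},\qquad\rho_k=r(p^k)+\|d^k\|.$$

In this section $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\sigma,\chi,\eta,\underline\beta,\overline\beta$ and $\|G\|$, and **never on the stepsizes**.

### 3.1 Convergence analysis

We first record how the quality of a halfspace depends on the stepsizes.

**Proposition 1.** *If $v^k=0$, then $\bar p^k\in S_e$. Otherwise,*

$$c\theta_k\le t_k\le C\kappa_k,\qquad0<\|\bar p^k-u^k\|\le C\kappa_k\|g^k\|,\qquad\varepsilon_k\le\|\bar p^k-u^k\|\,\|v^k\|,\tag{4}$$

$$\theta_kR_k\le C\|g^k\|,\qquad\theta_kR_k\le Cr(\bar p^k),\qquad r(\bar p^k)\le2R_k.\tag{5}$$

*Proof.* Drop the index $k$ and put

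$$s_1=\bar z-x,\quad s_2=G\bar z-y,\quad P=b+G^*\bar w,\quad Q=a-\bar w,\quad\Xi=\|s_1\|^2/\lambda+\|s_2\|^2/\mu.$$

Then $\bar p-u=(s_1,-Q)$, $\ v=(P+G^*Q,\ Gs_1-s_2)$, and $\varphi:=\varphi_k(\bar p)=\langle s_1,P\rangle+\langle s_2,Q\rangle-\varepsilon$. Lemma 2 and (B2) give

$$\varphi\ge\varsigma\Xi-\frac{|\alpha|\|G\|}{\mu}\|s_1\|\|s_2\|\ge(1-\chi)\varsigma\Xi,\qquad\lambda\|P\|^2+\mu\|Q\|^2+\varepsilon\le C\Xi.$$

Let $m_+$ and $m_-$ be the larger and the smaller of $\lambda$ and $1/\mu$. It follows that

$$\|\bar p-u\|^2\le Cm_+\varphi,\qquad\|v\|^2\le C(m_++1/m_-)\varphi,\qquad\varepsilon\le C\varphi.$$

By the definitions of $\theta$ and $\kappa$,

$$R^2\le C\varphi/\theta,\qquad\|\bar p-u\|\,\|v\|\le C\kappa\varphi.\tag{6}$$

If $v=0$, then $\varphi=-\varepsilon\le0$. Thus $R=0$ and $\bar p=u\in S_e$.

Otherwise $\varphi>0$, and $\varphi+\varepsilon\le\|\bar p-u\|\|v\|$. Since $t=\beta\varphi/\|v\|^2$ and $\|g\|=\beta\varphi/\|v\|$, this inequality and (6) give the first bound in (5) and all of (4) except the upper bound on $t$. That bound follows from $t\le\beta\|\bar p-u\|^2/\varphi\le Cm_+$. Lemma 1 gives $r(\bar p)\le2R$.

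Finally, let $q=(I+T)^{-1}\bar p$. Since $\bar p-q\in T(q)$, we have $\varphi_k(q)\le\langle q-u,\bar p-q\rangle$. Therefore

$$\varphi=\varphi_k(q)+\langle\bar p-q,v\rangle\le\langle\bar p-u+v,\ \bar p-q\rangle\le R\,r(\bar p).$$

Combining this with (6) gives the second bound in (5). □

From now on we assume that the algorithm does not stop. To remove the inertia we use weights of the kind introduced by Attouch and Cabot [2]:

$$\nu_k=1+\sum_{j\ge1}\eta_{k+1}\cdots\eta_{k+j}\quad(k\ge-1),\qquad\xi^k=p^k+\eta_k\nu_kd^k.$$

They satisfy $1\le\nu_k\le\bar\nu:=1/(1-\eta)$ and $\nu_{k-1}-1=\eta_k\nu_k$. Since $d^{k+1}=\eta_kd^k-g^k$, we obtain

$$\xi^{k+1}=\xi^k-\nu_kg^k,\qquad\xi^k-\bar p^k=\eta_k(\nu_k-1)d^k.$$

**Proposition 2.** *There is a constant $M>0$ such that $V_k(p):=\|\xi^k-p\|^2+M\bar\nu\,\nu_{k-1}\|d^k\|^2$ satisfies*

$$V_{k+1}(p)+c\,\delta_k\le V_k(p)+2\nu_kt_k\varphi_k(p)\qquad\text{for all }p\in\mathcal E.\tag{7}$$

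*Consequently, $\sum_k\delta_k\le Cd_0^2$, $\ \rho_k\le Cd_0$, and $\|p^k-p^*\|$ converges for each $p^*\in S_e$.*

*Proof.* Put $X_k=\sqrt{\nu_{k-1}}\|d^k\|$ and $Y_k=\sqrt{\nu_k}\|g^k\|$. We have $\eta_k^2\nu_k=\eta_k(\nu_{k-1}-1)\le\eta^2\nu_{k-1}$. Hence $X_{k+1}\le\eta X_k+Y_k$, and convexity gives

$$\bar\nu(X_{k+1}^2-X_k^2)\le-X_k^2+\bar\nu^2Y_k^2.\tag{8}$$

Next, $\langle\bar p^k-p,g^k\rangle=\|g^k\|^2/\beta_k-t_k\varphi_k(p)$. Using also $\nu_k-1\le\eta\bar\nu$, we find

$$\begin{aligned}\|\xi^{k+1}-p\|^2-\|\xi^k-p\|^2-2\nu_kt_k\varphi_k(p)&\le(\bar\nu-2/\overline\beta)Y_k^2+2\eta^2\bar\nu X_kY_k\\&\le\eta^2X_k^2+(\bar\nu+\eta^2\bar\nu^2-2/\overline\beta)Y_k^2.\end{aligned}$$

The bound on $\overline\beta$ in (B1) says that $\bar\nu+2\eta^2\bar\nu^2<2/\overline\beta$. Choose $M>\eta^2$ with $\bar\nu+(\eta^2+M)\bar\nu^2<2/\overline\beta$. Adding $M$ times (8) proves (7). The consequences follow by taking $p\in S_e$, since $V_0(p)=\|p^0-p\|^2$ and $\|\xi^k-p^k\|\le C\|d^k\|$. □

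Under (2), these two propositions give $R_k\to0$ at once. When $\inf\theta_k=0$, they leave room for isolated iterations with a large residual. We exclude these by showing that a large residual can be reached only after a definite amount of dissipation. Fix $k\ge1$, and for $0\le s\le k$ define

$$\Delta_s=\|\bar p^s-u^s\|+\|d^s\|,\qquad F_s=\rho_k^2+\sum_{l=s}^{k-1}\delta_l,\qquad\ell_s=\sum_{l=s}^{k-1}t_l\Delta_l,\qquad\Upsilon_s=\sum_{l=s}^{k-1}t_l^2.$$

The next lemma compares the iterates with an exact proximal orbit, in the spirit of [11].

**Lemma 3.** *For $s<k$ we have $F_s\le C\big(\Delta_s^2+\|v^s\|^2+\|v^s\|\ell_s\big)$.*

*Proof.* By (4) and Lemma 1, there is $(q^s,v')\in\operatorname{Gr}(T)$ with $\|q^s-u^s\|\le\Delta_s$ and $\|v'\|\le2\|v^s\|$. For $l\ge s$ put

$$h_l=\nu_lt_l,\qquad q^{l+1}=(I+h_lT)^{-1}q^l,\qquad f^l=(q^l-q^{l+1})/h_l\in T(q^{l+1}).$$

As in [4], monotonicity gives $\|v'\|\ge\|f^s\|\ge\|f^{s+1}\|\ge\cdots$. Expanding a square, and using the definition of the enlargement, we get

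$$V_l(q^{l+1})\le V_l(q^l)+2h_l\langle\xi^l-q^{l+1},f^l\rangle,\qquad\varphi_l(q^{l+1})\le\langle q^{l+1}-u^l,f^l\rangle.$$

Inequality (7) at $p=q^{l+1}$ therefore yields

$$V_{l+1}(q^{l+1})+c\,\delta_l\le V_l(q^l)+2h_l\langle\xi^l-u^l,f^l\rangle\le V_l(q^l)+C\|v^s\|t_l\Delta_l.$$

Sum over $s\le l<k$. The lemma follows because $V_s(q^s)\le C\Delta_s^2$ and $\rho_k\le\|p^k-q^k\|+\|v'\|+\|d^k\|\le C\sqrt{V_k(q^k)}+2\|v^s\|$. □

**Proposition 3.** *There are constants $c_0,C_0>0$ such that, whenever $m<k$ and $\Upsilon_m\ge C_0\bar\kappa_k^{80}$,*

$$\big(\Upsilon_m^{\,c_0/\bar\kappa_k}-1\big)\rho_k^2\le\sum_{l=m}^{k-1}\delta_l.\tag{9}$$

*Proof.* Write $\kappa=\bar\kappa_k$ and $N=C_1\kappa^{20}$, where $C_1\ge4$ is a sufficiently large constant. By (4), for $l<k$,

$$t_l\le C\kappa,\qquad\Delta_l\le C\kappa\sqrt{\delta_l},\qquad t_l\|v^l\|\le\sqrt{\delta_l}.\tag{10}$$

We first prove that, for $n\ge1$ and $i<j\le k$,

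$$\Upsilon_j\le2n\ \text{ and }\ \Upsilon_i\ge nN\quad\Longrightarrow\quad F_i\ge N^{c/\kappa}F_j.\tag{11}$$

Put $F=F_j$ and $E=F_i-F_j=\sum_{s=i}^{j-1}\delta_s$. Since $(\log N)/\kappa$ is bounded, it suffices to show that $E<F$ implies $E\ge cF(\log N)/\kappa$. So assume $E<F$.

By (10), $\sum_{s=i}^{j-1}t_s^2(\Delta_s^2+\|v^s\|^2)\le C\kappa^4F$, whereas $\sum_{s=i}^{j-1}t_s^2\ge nN/2$. Thus some $s\in[i,j)$ has $\Delta_s+\|v^s\|\le C\kappa^2\sqrt{F/(nN)}$. For large $C_1$, Lemma 3 at this index gives $F\le F/2+C\|v^s\|\ell_s$. Hence

$$\ell_i\ge\ell_s\ge c\kappa^{-2}\sqrt{nNF}.$$

Put $\tilde\ell_s=\ell_s+\kappa^3\sqrt{nF}$. The Cauchy–Schwarz inequality and (10) give $\ell_j\le C\kappa\sqrt{nF}$. Therefore, for large $C_1$,

$$\tilde\ell_i/\tilde\ell_j\ge c\kappa^{-5}\sqrt N\ge N^{1/4}.\tag{12}$$

Now let $s\in[i,j)$ be arbitrary. We claim that

$$F\le C\big(\Delta_s^2+\|v^s\|\tilde\ell_s\big).\tag{13}$$

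If $\|v^s\|\ge\sqrt F$, this holds because $\tilde\ell_s\ge\sqrt F$. Otherwise $\|v^s\|^2\le\|v^s\|\tilde\ell_s$, and (13) follows from Lemma 3.

By (10), $t_s\Delta_s\le C\kappa^2\sqrt F\le C\tilde\ell_{s+1}/\kappa$. Since $\tilde\ell_s=\tilde\ell_{s+1}+t_s\Delta_s$, this implies $\log(\tilde\ell_s/\tilde\ell_{s+1})\le Ct_s\Delta_s/\tilde\ell_s$. Multiplying (13) by $t_s\Delta_s/\tilde\ell_s$ and using (10) again, we obtain

$$F\log\frac{\tilde\ell_s}{\tilde\ell_{s+1}}\le C\Big(\frac{\Delta_s^2}{\kappa}+t_s\|v^s\|\Delta_s\Big)\le C\kappa\,\delta_s.$$

Summation and (12) give $F\log N\le C\kappa E$, which proves (11).

Take $C_0=C_1^4$, so that $\Upsilon_m\ge N^4$, and let $J=\lfloor\log_N\Upsilon_m\rfloor$. For $1\le i\le J$, let $s_i\ge m$ be the largest index with $\Upsilon_{s_i}\ge N^i$. Since $t_l^2\le C\kappa^2\le N$, we have $\Upsilon_{s_i}\le2N^i$. Applying (11) to the consecutive pairs $s_{i+1}<s_i$ yields $F_m\ge N^{c(J-1)/\kappa}\rho_k^2$. As $N^{J-1}\ge\Upsilon_m/N^2\ge\Upsilon_m^{1/2}$, this is (9). □

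We can now prove the main convergence result.

**Theorem 1.** *Assume (A1), (B1), (B2) and $\Theta_k\to\infty$.*

*(i) If $\kappa_k=O(\log\Theta_k)$, then $r(p^k)\to0$ and $(z^k,w^k)$ converges weakly to a point of $S_e$.*

*(ii) If $\mathcal X$ and $\mathcal Y$ are finite-dimensional, then $(z^k,w^k)$ converges to a point of $S_e$ with no condition on $\kappa_k$.*

*Proof.* (i) Since $\Theta_k$ increases to infinity, there is $K_*$ with $\bar\kappa_k\le K_*\log\Theta_k$ for all large $k$. Fix $m$. By (4), $\Upsilon_m\ge c(\Theta_k-\Theta_m)$. For all large $k$ we thus have $\Upsilon_m\ge\Theta_k^{1/2}\ge C_0\bar\kappa_k^{80}$, and (9) gives

$$\big(e^{c_0/(2K_*)}-1\big)\limsup_{k\to\infty}\rho_k^2\le\sum_{l\ge m}\delta_l.$$

Letting $m\to\infty$ shows that $\rho_k\to0$. Every weak cluster point of $\{p^k\}$ therefore lies in $S_e$. Proposition 2 and Opial's lemma [3, Lemma 2.47] give weak convergence.

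(ii) By (5) and Proposition 2,

$$\sum_k\theta_k^2R_k^2\le Cd_0^2.\tag{14}$$

Hence $\liminf R_k=0$, and $\liminf r(p^k)=0$ by (5) and $d^k\to0$. The bounded sequence $\{p^k\}$ thus has a cluster point $p^*\in S_e$. Since $\|p^k-p^*\|$ converges, its limit is zero. □

### 3.2 Complexity analysis

The quantity $R_k$ dominates the termination measures $\|G^*a^k+b^k\|$, $\|Gx^k-y^k\|$ and $\sqrt{\varepsilon_k^x+\varepsilon_k^y}$ used in [12]. Under (2), the first estimate below has the order of [12, Theorem 6].

**Theorem 2.** *Assume (A1), (B1) and (B2). For arbitrary positive stepsizes and every $k\ge1$,*

$$\min_{j<k}R_j\le\frac{Cd_0}{\sqrt{\Theta_k}},\qquad r(p^k)+\theta_kR_k\le Cd_0\,\Theta_k^{-c/\bar\kappa_k}.$$

*Under (3) with $L_k$ nondecreasing, the last bound is at most $Cd_0k^{-c/L_k}$. If moreover $L_k=o(\log k/\log\log k)$, then, for some $(z^*,w^*)\in S_e$,*

$$z^k,x^k\rightharpoonup z^*,\qquad y^k\rightharpoonup Gz^*,\qquad w^k,a^k\rightharpoonup w^*,\qquad b^k\rightharpoonup-G^*w^*.$$

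*Proof.* The first estimate follows from (14). For the second, (5) gives $r(p^k)+\theta_kR_k\le C\rho_k$, and (4) gives $\Upsilon_0\ge c\Theta_k$. If $\Upsilon_0\ge C_0\bar\kappa_k^{80}$, then (9) and Proposition 2 yield $\Upsilon_0^{c_0/\bar\kappa_k}\rho_k^2\le Cd_0^2$. Otherwise $\Theta_k^{1/\bar\kappa_k}\le C$, and the estimate follows from $\rho_k\le Cd_0$.

Under (3) we have $\bar\kappa_k\le L_k$ and $\Theta_k\ge k/L_k^2$. Since $\bar\kappa_k\ge1$, $\rho_k\le Cd_0$ and $L_k^{1/L_k}$ is bounded, this gives $\rho_k\le Cd_0k^{-c/L_k}$. If $L_k=o(\log k/\log\log k)$, then $R_k\le Cd_0L_kk^{-c/L_k}\to0$, and Theorem 1(i) applies. The listed limits follow from $u^k-p^k\to0$ and $v^k\to0$. □

## 4 Sharpness of the stepsize conditions

We call Algorithm 1 with

$$G=I,\qquad\sigma=0,\qquad\eta_k=\alpha_k=0,\qquad\beta_k=1$$

the *plain method*. It belongs to the original family of [7] and satisfies (B1) and (B2). In this section $c$ and $C$ are absolute constants.

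**Theorem 3.** *The plain method has the following properties. In each example $0\in S_e$.*

*(i) Let $L_k\ge1$ be nondecreasing with $\limsup_kL_k/\log k=\infty$. There are maximal monotone operators on a separable Hilbert space, a starting point, and stepsizes $\lambda_k=1/\mu_k$ satisfying (3), for which $\{p^k\}$ does not converge weakly.*

*(ii) If $\lambda_k\mu_k=1$ for all $k$ and $\sum_k\theta_k^2<\infty$, there are maximal monotone operators on $\mathbb R^4$ and a starting point for which $\inf_kr(p^k)>0$.*

*(iii) For every sufficiently large $L$, there is a finite-dimensional example with stepsizes in $[1/L,L]$ such that $r(p^k)\ge d_0/3>0$ for some $k\ge e^{cL}$.*

Part (iii) shows that the order $1/L$ of the exponent in Theorem 2 cannot be improved while the prefactor remains independent of $L$. Theorems 1 and 3 together give the announced characterization.

**Corollary 1.** *Let $L_k\ge1$ be nondecreasing. Consider the assertion that every infinite run of Algorithm 1 satisfying (A1), (B1), (B2) and (3) converges weakly to a point of $S_e$.*

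*(i) It holds in all Hilbert spaces if and only if $L_k=O(\log k)$.*

*(ii) It holds in all finite-dimensional spaces if and only if $\sum_kL_k^{-2}=\infty$.*

*If (3) is replaced by prescribed stepsizes with $\lambda_k\mu_k=1$ and $\sup_k\lambda_k<\infty$, the assertion holds in all Hilbert spaces if and only if $\sum_k\lambda_k^2=\infty$.*

*Proof.* Under (3), $\kappa_k\le L_k$ and $\Theta_k\ge\sum_{j<k}L_j^{-2}\ge k/L_k^2$. For the prescribed stepsizes, $\kappa_k$ is bounded and $\theta_k$ is comparable to $\lambda_k$. Theorem 1 therefore gives sufficiency in all three cases. Necessity follows from Theorem 3, with $\lambda_k=1/\mu_k=1/L_k$ in case (ii). □

### 4.1 Reduction to a product of resolvents

Let $D$ be maximal monotone on a Hilbert space $\mathcal H$, with $0\in D(0)$. Let $K$ be skew-adjoint with $\|K\|\le1$. For $\lambda>0$ set

$$\gamma=\frac{\lambda}{1+\lambda^2},\qquad\tau=\frac{\lambda^2}{1+\lambda^2},\qquad\Phi_\lambda=\big(I+\gamma(D^{-1}+\tau K)^{-1}\big)^{-1}.$$

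The map $\Phi_\lambda$ is the resolvent of a maximal monotone operator, so it is nonexpansive. It is characterized by

$$\Phi_\lambda(x+\tau Kv+\gamma v)=x+\tau Kv\qquad\text{for all }(x,v)\in\operatorname{Gr}(D).\tag{15}$$

**Lemma 4.** *There are maximal monotone operators $A,B$ on $\mathcal X=\mathcal H\times\mathcal H$ with $0\in S_e$, and a linear map $\iota:\mathcal H\to\mathcal E$ with $\|\iota\zeta\|=\sqrt2\|\zeta\|$, such that the following holds. The plain method with $\mu_k=1/\lambda_k$ and $p^0=\iota\zeta^0$ generates $p^k=\iota\zeta^k$, where $\zeta^{k+1}=\Phi_{\lambda_k}\zeta^k$. Moreover, $r(\iota\zeta)=\sqrt2\,\|\zeta-(I+D)^{-1}\zeta\|$.*

*Proof.* We use a skew version of the Halmos dilation [9]. Put $W=(I+K^2)^{1/2}$ and

$$J=\begin{pmatrix}K&W\\-W&-K\end{pmatrix},\qquad\tilde D=D\times0,\qquad B=\tilde D-J,\qquad A=(JBJ^{-1})^{-1},$$

where $0$ denotes the zero operator. Then $J^*=-J$ and $J^2=-I$, and $A,B$ are maximal monotone. Let $\iota\zeta=(z,Jz)$ with $z=(\zeta,0)$. We have $\iota v\in T(\iota x)$ whenever $v\in D(x)$. This gives $0\in S_e$ and the formula for $r$.

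At an iterate $(z,Jz)$, step 2 finds $b\in B(x)$ with $x+\lambda b=z-\lambda Jz$. Multiplying this equation by $J$ shows that step 3 returns $a=Jx$ and $y=Jb$. Put $\tilde v=b+Jx\in\tilde D(x)$. Then

$$v^k=(\tilde v,J\tilde v),\qquad\tilde v=(\lambda^{-1}I-J)(z-x),\qquad z-x=\gamma\tilde v+\tau J\tilde v.$$

Thus $t_k=\gamma$, and the next iterate is $(z^+,Jz^+)$ with $z^+=z-\gamma\tilde v=x+\tau J\tilde v$. Since $\tilde v=(v,0)$, the second component of $z$ stays zero. The first component evolves according to (15). □

The method stops only at a zero of $D$, which every $\Phi_\lambda$ fixes. This will not happen in the runs below.

For small $h$, the stepsizes $h$ and $1/h$ approximate the flows of two different operators, $D$ and $(D^{-1}+K)^{-1}$. The next lemma quantifies this.

**Lemma 5.** *Let $0<h\le1$ and $\nu\in\{0,1\}$. Put $\lambda=h$ if $\nu=0$, and $\lambda=1/h$ if $\nu=1$. Let $x,v:[0,t]\to\mathcal H$ be $C^1$ curves with $v(s)\in D(x(s))$, and let $\zeta=x+\nu Kv$. For $n=\lfloor t/\gamma\rfloor$,*

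$$\|\Phi_\lambda^n\zeta(0)-\zeta(t)\|\le\int_0^t\|\dot\zeta+v\|\,ds+3h\Big(\max_{[0,t]}\|v\|+\int_0^t\|\dot v\|\,ds\Big).$$

*Proof.* We have $\gamma\le h$ and $|\tau-\nu|\le h^2$. Let $v_i=v(i\gamma)$ and $\zeta_i=x(i\gamma)+\tau Kv_i$. By (15) and nonexpansiveness,

$$\|\Phi_\lambda\zeta_i-\zeta_{i+1}\|\le\|\zeta_i-\zeta_{i+1}-\gamma v_{i+1}\|\le\int_{i\gamma}^{(i+1)\gamma}\big(\|\dot\zeta+v\|+2h\|\dot v\|\big)\,ds.$$

Sum these bounds. Then add $\|\zeta_0-\zeta(0)\|\le h\max\|v\|$ and $\|\zeta_n-\zeta(t)\|\le2h\max\|v\|+\int_{n\gamma}^t\|\dot\zeta+v\|\,ds$. □

We call such a pair of curves a *phase of type $\nu$*.

### 4.2 Construction of the operators

The iterate will wait in a block where it barely moves, until $L_k$ is much larger than $\log k$. It then climbs through $O(\log k)$ blocks of increasing frequency, at a cost of $O(1/L_k)$ each. After visiting a fixed vector, it is transferred to a new and much slower block.

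Set $\Lambda=32$. The construction uses parameters $n_j\in\mathbb N$, $\epsilon_j\in(0,1/2]$ and integers $m_j\ge3$, for $j\ge1$, which we choose later. Put $\omega_j=\Lambda2^{-m_j}$. The space $\mathcal H$ is the orthogonal sum of the following finite-dimensional blocks.

**Chambers.** Let $\Sigma$ be the skew matrix on $\mathbb R^4$, with eigenvalues $\pm i$ and $\pm3i$, for which $e^{-\pi\Sigma/4}$ is the signed cyclic shift $b_1\mapsto b_2\mapsto b_3\mapsto b_4\mapsto-b_1$ of the standard basis. A *chamber of frequency $\omega$* is a copy of $\mathbb R^4$ with the operator $S=\omega\Sigma$. Its four basis vectors are its *ports*. Note that $e^{-\pi S/\omega}=-I$ on it. We take:

- a *corridor* $Q_0,Q_1,\dots$, in which $Q_i$ has frequency $\Lambda$ for even $i$ and $2\Lambda$ for odd $i$;
- for each $j\ge1$, a *ladder* $Q_{j,1},\dots,Q_{j,m_j}$, in which $Q_{j,m}$ has frequency $\Lambda2^{-m}$.

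**Reservoirs.** For $j\ge1$, let $W_j=\mathbb C^{n_j}$, regarded as a real space, with $S=2i\omega_j\operatorname{diag}(1,\dots,n_j)$. Let $e_j\in W_j$ be a unit vector whose $l$th coordinate has squared modulus $2(n_j+1-l)/(n_j(n_j+1))$. Nonnegativity of the Fejér kernel gives

$$\langle e^{-sS}e_j,e_j\rangle\ge-1/n_j\qquad\text{for all }s.\tag{16}$$

**Lines.** For each $j\ge1$ we add a line spanned by a unit vector $o_j$.

Define $D$ blockwise. It equals $S$ on chambers and the normal cone of $\{0\}$ on lines. On $W_j$ it equals $S$ plus the normal cone of the halfspace $\{x:\langle x,e_j\rangle\ge-2/n_j\}$. The blockwise resolvents are nonexpansive and fix $0$, so $D$ is maximal monotone and $0\in D(0)$.

Let $H=S^{-1}$ on chambers and reservoirs, and $H=0$ on lines. For $v$ supported on finitely many blocks,

$$\langle Hv,e_j\rangle\ge-2/n_j\ \text{ for all }j\quad\Longrightarrow\quad v\in D(Hv).\tag{17}$$

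**Links.** We link consecutive chambers of the corridor and of each ladder. We also link $Q_{2j}$ with $Q_{j,1}$, and $Q_{j,m_j}$ with $W_j$. A link is a plane $\Pi$ spanned by two *link vectors*, one from each block. The link vector in $W_j$ is $e_j$. In chambers we use ports, each at most once. Let $f_j$ be the one unused port of $Q_{2j}$.

For each link, let $\omega_\Pi=\Lambda/q_\Pi$ be the smallest frequency of a chamber that it meets. Then $q_\Pi$ is a positive integer. At time $\pi/\omega_\Pi$, the flow $e^{-sS}$ equals $-I$ on that chamber and $I$ on the other block. It therefore acts on $\Pi$ as a reflection $Z$.

Let $U$ be the orthogonal operator that rotates each link $\Pi$ by the angle $\phi_\Pi=\pi/(4q_\Pi)$, exchanges $f_j$ and $o_j$, and fixes the orthogonal complement of all these planes. On finitely supported vectors put

$$K_0=UHU^*-H=(UH-HU)U^*.$$

The commutator $UH-HU$ is a sum of one term for each plane, and each term acts within two blocks. A link contributes a term of norm at most $2\phi_\Pi/\omega_\Pi\le4/\Lambda$. An exchange also contributes at most $4/\Lambda$. Each block meets at most four terms, so $K_0$ extends to a skew-adjoint operator with $\|K_0\|\le16/\Lambda=1/2$.

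Finally, define $K_1f_j=\epsilon_je_j$ and $K_1e_j=-\epsilon_jf_j$, with $K_1=0$ on the orthogonal complement of these vectors. Then $K=K_0+K_1$ is skew-adjoint and $\|K\|\le1$.

Given $h\in(0,1]$, we say that *$a$ can be moved to $a'$ with error $E$* if some finite composition $\Psi$ of $\Phi_h$ and $\Phi_{1/h}$ satisfies $\|\Psi a-a'\|\le E$. By nonexpansiveness, errors add when moves are concatenated.

**Lemma 6.** *Suppose that $n_j^2\omega_j$ is below a sufficiently small absolute constant for every $j$.*

*(a) Within a chamber, any port can be moved to any port with error $Ch$.*

*(b) If a link meets none of the chambers $Q_{j,m_j}$, either link vector can be moved to the other with error $Ch$.*

*(c) For the two links that meet $Q_{j,m_j}$, the same holds with error $C(h+\epsilon_j)n_j^2$.*

*(d) The port $f_j$ can be moved to $e_j$ with error $4/n_j+C_j(h+\omega_j)$, where $C_j$ depends only on $n_j$ and $\epsilon_j$.*

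*(e) $\|\Phi_1^ke_j-e_j\|\le Ckn_j\omega_j$ for all $k$.*

*The numbers of steps in (a)–(c) depend only on $h$ and the frequencies involved. In (d) the number depends only on $h$ and $\epsilon_j$.*

*Proof.* (a) Apply Lemma 5 to the phase $x=e^{-sS}a$, $v=Sx$ of type 0. In a chamber of frequency $\omega\le2\Lambda$, it reaches any port within time $2\pi/\omega$. The error is at most $Ch\omega$.

(b) For a unit vector $a\in\Pi$ and $0\le s\le\pi/\omega_\Pi$, consider

$$\begin{array}{lll}\text{type 0:}&x=e^{-sS}a,&v=Sx;\\[2pt]\text{type 1:}&x=Hv,&v=USe^{-sS}U^*a.\end{array}\tag{18}$$

These curves have no reservoir component, so both are phases, by (17). For type 1,

$$x+K_0v=\hat\zeta:=Ue^{-sS}U^*a,\qquad\frac{d\hat\zeta}{ds}=-v.$$

Also $\langle v,f_j\rangle=0$ for every $j$, because $U^*f_j=o_j$. Hence $K_1v=0$ and $\zeta=\hat\zeta$. The two phases thus carry $a$ to $Za$ and to $UZU^*a$. By Lemma 5, each has error at most $Ch\omega_\Pi$.

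The two products of these reflections are the rotations of $\Pi$ by $\pm2\phi_\Pi$. As in Grover's search algorithm [8], $q_\Pi$ repetitions of the appropriate product give a quarter turn from one link vector to the other. The total error is at most $Chq_\Pi\omega_\Pi\le Ch$.

(c) Drop the index $j$ and use the same sequence of phases (18). Now $\|v\|\le Cn\omega$, $\|\dot v\|\le Cn^2\omega^2$ and $\phi_\Pi\le C\omega$.

We must check the constraint in the reservoir. Each starting vector $a$ lies on the quarter circle between the link vectors, or is the image of such a point under $Z$ or $UZU^*$. Since $Z$ fixes $e$ on the reservoir link, $\langle a,e\rangle\ge-C\omega$. The reservoir component of $a$ is a multiple of $e$, so (16) gives $\langle e^{-sS}a,e\rangle\ge-1/n-C\omega$.

For type 1 we have $x=\hat\zeta-K_0v$, and $U^*$ moves each of $a$ and $e$ by at most $C\omega$. For both types, therefore,

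$$\langle x,e\rangle\ge-1/n-Cn\omega\ge-2/n.$$

So the curves are phases. For type 1 we now have $\zeta=\hat\zeta+K_1v$, with $\|K_1v\|\le\epsilon\|v\|$ and $\|K_1\dot v\|\le\epsilon\|\dot v\|$. Lemma 5 bounds the error of each phase by $C(h+\epsilon)n^2\omega$. There are $2q_\Pi\le C/\omega$ phases.

(d) Again drop $j$, and write $Q$ for the corridor chamber containing $f$. For $0\le s\le\pi\epsilon/2$ let

$$\zeta_0=\cos(s/\epsilon)f+\sin(s/\epsilon)e,\qquad v_0=-\dot\zeta_0=\epsilon^{-1}\big(\sin(s/\epsilon)f-\cos(s/\epsilon)e\big).$$

Then $K_1v_0=\zeta_0$. Moreover, $K_0f=-Hf$, because $U^*f=o$ and $Ho=0$.

Let $b$ be the port linked to $e$, and let $\phi$ be the angle of this link. We have $U^*e=\cos\phi\,e\pm\sin\phi\,b$, together with $He\perp e$ and $Hb\perp b$. It follows that

$$K_0e=y+(\cos\phi-1)He,$$

where $y$ lies in the two lowest chambers of the ladder and $\|y\|\le1$. Here $\|(\cos\phi-1)He\|\le C\omega$ and $\|Sy\|\le C\omega$. Define

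$$x'=\epsilon^{-1}\cos(s/\epsilon)\,y-\frac2n\,e,\qquad x=\epsilon^{-1}\sin(s/\epsilon)Hf+x',\qquad v=v_0+Sx'.$$

On $Q$ and on the ladder we have $v=Sx$. On the reservoir, $x$ lies on the boundary of the halfspace, and $v-Sx$ is a nonpositive multiple of $e$. Hence $v\in D(x)$. Furthermore,

$$x+Kv=\zeta_0-\frac2n\,e+\epsilon^{-1}\cos(s/\epsilon)(y-K_0e)+KSx'.$$

The last two terms, and also $v-v_0$, have $C^1$ norm at most $C_j\omega$. Lemma 5 for this phase of type 1 gives (d). The constant shift $-2e/n$ contributes $4/n$ through the two endpoints.

(e) We have $Se_j\in D(e_j)$ and $\|Se_j\|\le2n_j\omega_j$. Equation (15) gives $\|\Phi_1e_j-e_j\|\le C\|Se_j\|$, and nonexpansiveness gives the bound for $k$ steps. □

### 4.3 Proof of Theorem 3

*Proof of (i).* Take $n_j=2^{j+8}$ and $\epsilon_j=c\,2^{-j}n_j^{-2}$, where $c$ is a small absolute constant. Fix a port $b_*$ of $Q_0$ and start at $\zeta^0=e_1$. We choose indices $k_j$ inductively, and set

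$$m_j=\lceil2\log_2k_j\rceil,\qquad h_j=1/L_{k_j}.$$

Cycle $j$ has three parts.

1. Use $\lambda_k=1$ until iteration $k_j$.
2. With $h=h_j$, move $e_j$ up its ladder and along the corridor to $b_*$.
3. With the same $h$, move $b_*$ along the corridor to $f_{j+1}$, and then to $e_{j+1}$.

The length of cycle $j$ does not depend on $m_{j+1},m_{j+2},\dots$. We may therefore choose $k_{j+1}$ after that cycle has ended. Since $L_k$ is nondecreasing, all stepsizes satisfy (3).

By Lemma 6, the error of cycle $j$ is at most

$$\Big[C\epsilon_jn_j^2+\frac4{n_{j+1}}\Big]+Ck_jn_j\omega_j+C(m_j+j+n_j^2)h_j+C_{j+1}(h_j+\omega_{j+1}).$$

The bracket is at most $2^{-j-5}$ if $c$ is small. Now let $k_j$ tend to infinity along a subsequence on which $L_k/\log k\to\infty$, with $j$ fixed. Then $k_j\omega_j\to0$ and $m_jh_j\to0$. We can thus choose $k_j$ so large that the hypotheses of Lemma 6 hold for index $j$, and all terms containing $h_j$ or $\omega_j$, in cycles $j-1$ and $j$, total at most $2^{-j-5}$.

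The accumulated error over all cycles is then less than $1/4$. Consequently $\langle\zeta^k,b_*\rangle>3/4$ at the end of the second part of each cycle, and $\langle\zeta^k,b_*\rangle<1/4$ at the end of each cycle. So $\{\zeta^k\}$ does not converge weakly. By Lemma 4, neither does $\{p^k\}$. □

*Proof of (ii).* In Lemma 4 take $\mathcal H=\mathbb C$, $D\zeta=i\zeta$, $K=0$ and $\zeta^0=1$. Then $\zeta^{k+1}=\zeta^k/(1+i\gamma_k)$, where $\gamma_k=\lambda_k/(1+\lambda_k^2)\le\theta_k$. Hence

$$r(p^k)=|\zeta^k|\ge\prod_{j\ge0}(1+\theta_j^2)^{-1/2}>0.\qquad\square$$

*Proof of (iii).* Keep only one chamber of frequency $\Lambda$ and one ladder of length $m=\lfloor cL\rfloor$ linked to it, with $K=K_0$. There are no reservoirs, so the proofs of Lemma 6(a) and (b) apply to every chamber and link.

Take $h=1/L$, and move a port of the lowest chamber to a port $b_*$ of the top chamber. The error is at most $Cm/L\le1/4$ if $c$ is small. Crossing the lowest link alone takes at least $2^m$ iterations. By Lemma 4, $r(\iota b_*)\ge1$ and $0<d_0\le\sqrt2$. The final iterate therefore satisfies $r(p^k)\ge1-\sqrt2/4>d_0/3$. □
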